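# ON THE COST OF NOT KNOWING THE BLOCKS: NEAR-TIGHT LIMITS OF ADAPTIVE PRECONDITIONING UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam-mini is told how the parameters split into blocks, and Muon is told how they form a matrix. AdamW is told neither, and is often expected to recover the right scaling from the gradients. We determine what this layout information is worth in smooth non-convex optimization. We assume that smoothness and a $p$th noise moment, $p\in(1,2]$, are bounded in an unknown trace-normalized metric compatible with the layout, and we measure stationarity in the layout's natural norm. Let $\kappa$ be the ratio of the dimension to the smallest block size, or the number of matrix rows. For small target accuracy and polynomially wide blocks or rows, hiding the layout multiplies the minimax sample complexity by
$$\widetilde\Theta\big(\kappa^{(2p-1)/(2p-2)}\big).$$
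This factor is $\kappa^{3/2}$ under finite variance and grows as the tails become heavier. The lower bound holds for all randomized stochastic gradient methods. The upper bound is attained by normalized momentum with no coordinatewise adaptivity. In this regime, exact-polar Muon therefore has a polynomial worst-case advantage over AdamW and every other permutation-equivariant optimizer. In high dimension, the same factor is the cost of competing with an unknown diagonal preconditioner of condition number $\kappa$ in its own gradient norm.

## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) and AdamW (Loshchilov & Hutter, 2019) treat a model as an unordered list of numbers. Several recent optimizers also use its architecture. Adam-mini (Zhang et al., 2025) groups coordinates into prescribed blocks, and Muon (Jordan et al., 2024) arranges them into matrices. We call such an arrangement a *layout*.

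Anonymous (2027) studies these methods under Euclidean smoothness and a Euclidean $p$th noise moment. That paper shows that every Adam-mini partition and Muon have the same minimax complexity, each in its natural stationarity norm. It concludes that heavy tails alone do not account for Muon's advantage, and leaves the interaction of noise and geometry to future work. In a Euclidean class, however, the layout carries no information about the problem. Layouts are used because curvature and noise differ between the parts of a network.

The standard model of such differences imposes the assumptions in an unknown structured metric (Kovalev, 2025; Xie et al., 2025). Methods that are given the layout keep their dimension-free rates in this model. One might expect a sufficiently adaptive method to do as well without it, since one learning rate per coordinate can represent every blockwise scaling.

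> **QUESTION** Can an optimizer learn from stochastic gradients what the layout would have told it? If it cannot, how many samples is the layout worth?

We answer both parts in the worst case. Let $\Delta,L,\sigma,\varepsilon$ denote the gap, smoothness, noise level and target accuracy, and put
$$q=\frac p{p-1},\qquad R=\frac{\Delta L}{\varepsilon^2},\qquad Q=\Big(\frac\sigma\varepsilon\Big)^q .$$
With the layout, $O(RQ)$ samples suffice. Without it, the complexity is $\widetilde\Theta(\kappa^{(q+1)/2}RQ)$. The lower bound needs $\varepsilon\le\sigma/4$, at least polylogarithmic $R$, and blocks or rows of width polynomial in $\kappa RQ$. In this regime the penalty multiplies the whole complexity.

Our contributions are as follows. Table 1 compares them with earlier bounds.

- We prove the lower bound $\widetilde\Omega(\kappa^{(q+1)/2}RQ)$ for every randomized method that is not told the layout, whatever its memory or computing power (Theorem 3).
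- We show that softly normalized momentum attains this bound up to logarithms (Theorem 2). This saves a factor $\sqrt\kappa$ over the usual analysis, and leaves only logarithmic room for improvement by adaptive preconditioning.
- For sufficiently wide matrices with $r$ rows, we separate Muon from all permutation-equivariant optimizers by $\widetilde\Omega(r^{(q+1)/2})$ in nuclear-norm stationarity. We also show that, in high dimension, an unknown diagonal metric is as costly as an unknown full-matrix metric, up to logarithms (Section 5).

**Table 1:** Sample complexity when the layout is hidden.

| Source | Type | Bound |
|---|---|---|
| Euclidean theory (Liu & Zhou, 2025) with constants $\kappa L$ and $\sqrt\kappa\sigma$ | upper | $O(\kappa^{(q+2)/2}RQ)$ |
| Euclidean hard instances (Arjevani et al., 2023; Anonymous, 2027) | lower | $\Omega(RQ)$ |
| **Theorem 2** | upper | $O(\kappa^{(q+1)/2}RQ)$ |
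| **Theorem 3**, under Eq. (2) | lower | $\widetilde\Omega(\kappa^{(q+1)/2}RQ)$ |

## 2 PROBLEM SETTING AND LAYOUT FRAMEWORK

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and for the operator norm of a higher derivative. For $H\succ0$, let $\|x\|_H^2=\langle x,Hx\rangle$. The letter $C$ denotes universal constants. The constants $c_p,C_p$ and those in asymptotic notation depend only on $p$. Tildes hide powers of $\log(\kappa RQ)$.

### 2.1 Layouts and Their Natural Geometry

**Definition 1** (Layout). A layout $\mathcal L$ of $\mathbb R^d$ is either a partition of the coordinates into $J\ge2$ blocks of sizes $d_1\le\dots\le d_J$, or an arrangement into a matrix with $r\ge2$ rows and $d/r\ge r$ columns. Table 2 defines its step norm, the dual stationarity criterion $\mathsf S_{\mathcal L}$, its admissible metrics and its width $d_{\min}$. We set $\kappa=d/d_{\min}$.

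**Table 2:** The two kinds of layout. The norms are those used by Anonymous (2027).

| | Partition | Matrix |
|---|---|---|
| $\Vert u\Vert_{\mathcal L}$ | $\max_j\sqrt{d/d_j}\,\Vert u^{(j)}\Vert$ | $\sqrt r\,\Vert u\Vert_{\rm op}$ |
| $\mathsf S_{\mathcal L}(g)$ | $\sum_j\sqrt{d_j/d}\,\Vert g^{(j)}\Vert$ | $\Vert g\Vert_*/\sqrt r$ |
| Admissible $H\succ0$ | scalar on each block, $\operatorname{tr}H\le d$ | $x\mapsto Ax$, $\operatorname{tr}A\le r$ |
| $d_{\min}$ | $d_1$ | $d/r$ |

Thus $\kappa=J$ for equal blocks and $\kappa=r$ for a matrix. The trace condition gives $H\preceq\kappa I$ and $\|u\|_H\le\|u\|_{\mathcal L}$. The identity is admissible, so duality and the definitions yield
$$\kappa^{-1/2}\|g\|\le\mathsf S_{\mathcal L}(g)\le\min\{\|g\|,\|g\|_{H^{-1}}\}.\tag{1}$$

The class $\mathfrak C(\mathcal L)$ consists of the pairs $(F,\mathsf O)$ that satisfy the following assumptions for some admissible $H$. The optimizer is never given $H$.

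**Assumption 1** (Gap). $F$ is differentiable and $F(0)-\inf F\le\Delta$.

**Assumption 2** (Smoothness). $\|\nabla F(x)-\nabla F(y)\|_{H^{-1}}\le L\|x-y\|_H$ for all $x,y$.

**Assumption 3** (Heavy-tailed oracle). Each call uses a fresh independent seed $\xi$ and returns only $\mathsf O(x,\xi)$. For every $x$,
$$\mathbb E\,\mathsf O(x,\xi)=\nabla F(x),\qquad \mathbb E\|\mathsf O(x,\xi)-\nabla F(x)\|_{H^{-1}}^p\le\sigma^p .$$

The case $H=I$ is the class of Anonymous (2027). At $p=2$, these are the adaptive smoothness and variance conditions of Kovalev (2025) and Xie et al. (2025), up to normalization.

### 2.2 Informed and Blind Methods

A randomized method chooses its queries and its output $\widehat x$ as arbitrary measurable functions of an internal seed and the earlier answers. It *solves* $\mathcal L$ if $\mathbb E\,\mathsf S_{\mathcal L}(\nabla F(\widehat x))\le\varepsilon$ throughout $\mathfrak C(\mathcal L)$.

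Let $N_{\rm informed}$ be the least number of calls with which some method solves $\mathcal L$. Let $N_{\rm blind}$ be the least number with which a single method solves every layout obtained from $\mathcal L$ by permuting the coordinates. A blind method knows $p,\Delta,L,\sigma,\varepsilon$ and the block sizes or matrix shape. It lacks only the position of each coordinate.

## 3 UPPER BOUNDS

Both upper bounds use Algorithm 1. Their proofs are in Appendix A.

> **Algorithm 1** Momentum with a direction rule $\mathsf u$ and a scale $\lambda\ge1$
>
> 1. Set $\nu=\varepsilon/8$, $\ \delta=(\nu/(4\lambda\sigma))^q$, $\ \eta=\delta\nu/(\lambda L)$ and $T=\lceil\Delta/(\eta\nu)\rceil$.
> 2. Set $x_1=0$, and let $m_1$ be the mean of $\lceil1/\delta\rceil$ oracle answers at $x_1$.
> 3. For $t=1,\dots,T$, set $x_{t+1}=x_t-\eta\,\mathsf u(m_t)$, draw $g_{t+1}$ at $x_{t+1}$, and set $m_{t+1}=(1-\delta)m_t+\delta g_{t+1}$.
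> 4. Return a uniformly random point among $x_1,\dots,x_T$.

For $\varepsilon\le\min\{\sigma,\sqrt{\Delta L}\}$, the algorithm makes $O(\lambda^{q+1}RQ)$ calls.

**Theorem 1** (Informed methods). *Let $\varepsilon\le\min\{\sigma,\sqrt{\Delta L}\}$ and $\lambda=1$. Let $\mathsf u(m)$ maximize $\langle m,u\rangle$ over $\|u\|_{\mathcal L}\le1$. Then Algorithm 1 solves $\mathcal L$ with $O(RQ)$ calls.*

This method is blockwise normalized momentum for a partition and exact-polar Muon for a matrix. Theorem 1 is a standard baseline (see Xie et al., 2025; Yu et al., 2026; Anonymous, 2027). The next bound is the one that needs a different analysis.

**Theorem 2** (Blind methods). *Let $\varepsilon\le\min\{\sigma,\sqrt{\Delta L}\}$ and $\kappa\ge1$. Suppose Assumptions 1 to 3 hold for some $0\prec H\preceq\kappa I$. Run Algorithm 1 with $\lambda=\sqrt\kappa$ and $\mathsf u(m)=m/\sqrt{\|m\|^2+\nu^2}$. Then $\mathbb E\,\mathsf S(\nabla F(\widehat x))\le\varepsilon$ for every norm $\mathsf S\le\min\{\|\cdot\|,\|\cdot\|_{H^{-1}}\}$. In particular,*
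$$N_{\rm blind}=O\big(\kappa^{(q+1)/2}RQ\big).$$

**Remark 1** (Where $\sqrt\kappa$ is saved). The usual proof keeps the momentum close to the gradient in Euclidean norm. This limits the distance traveled within one momentum window to $\varepsilon/(\kappa L)$. We instead bound the momentum by an energy argument and need closeness to within $\varepsilon$ only in $\|\cdot\|_{H^{-1}}$. A window may then cover distance $\varepsilon/(\sqrt\kappa L)$.

## 4 LOWER BOUNDS AND OPTIMALITY

Our main result shows that no blind method improves on Theorem 2 by more than logarithms. The proofs for this section are in Appendix B.

**Theorem 3** (Lower bound for blind methods). *Let $\mathcal L$ be a partition or matrix layout, and put $X=\kappa RQ$. For suitable $c_p,C_p>0$, suppose*
$$\varepsilon\le\sigma/4,\qquad R\ge C_p\log^{16}(2+X),\qquad d_{\min}\ge X^{C_p}.\tag{2}$$
*Then*
$$N_{\rm blind}\ \ge\ c_p\,\frac{\kappa^{(q+1)/2}RQ}{\log^{16+8q}X}.$$

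The construction needs a zero-chain whose gradient is never much larger than its guaranteed minimum. The classical chain of length $K$ has gradients as large as $\sqrt K$, so we build a different one.

**Lemma 1** (A zero-chain with bounded gradient). *Let $K=2^{k+1}-1$ with $k\ge1$, and let $\Lambda\ge C\log^4K$. There is a smooth $f_K:\mathbb R^K\to\mathbb R$ with the following properties.*

1. *If $y$ is supported on the first $i\ge0$ coordinates, then $\nabla f_K(y)$ is supported on the first $i+1$.*
2. *All partial derivatives are nonpositive, and $\|\nabla f_K(y)\|\ge1$ whenever $y_K\le1$.*
3. *The derivatives of orders one, two and three have norm at most $\Lambda$ everywhere.*
4. *$f_K(0)-\inf f_K\le\Lambda K$, and $\langle\nabla f_K(y),y\rangle\ge-\Lambda K^2$ for all $y$.*

**Remark 2** (Proof idea). Each link of the chain is carried by many coordinates, each with a hidden role. *Plain* coordinates have unit scale. *Decoys* and *mirrors* lie in the smallest block, where the metric is $\kapp a$ times larger.

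- Decoys normally report the same gradient as plain coordinates, although moving them cancels the progress. A rare oracle answer restores unbiasedness. The noise allowed in their block makes this answer arrive once in about $\kappa^{q/2}Q$ calls.
- Mirrors move together with the plain coordinates, since the method never learns to distinguish them. Mixed derivatives between the two kinds may have size $\sqrt\kappa$. Each link can therefore be $\sqrt\kappa$ times shorter, and about $\sqrt\kappa R$ links fit in the gap.

A second chain inside each link handles arbitrarily large queries.

**Theorem 4** (Minimax value of the layout). *Under Eq. (2) and $\varepsilon\le c_p\sigma$,*
$$N_{\rm informed}=\Theta\Big(\Delta L\,\sigma^{\frac p{p-1}}\varepsilon^{-\frac{3p-2}{p-1}}\Big),\qquad N_{\rm blind}=\widetilde\Theta\Big(\kappa^{\frac{2p-1}{2p-2}}\,\Delta L\,\sigma^{\frac p{p-1}}\varepsilon^{-\frac{3p-2}{p-1}}\Big).$$

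## 5 COMPARISON OF ADAMW AND MUON, AND IMPLICATIONS

A method is *permutation-equivariant* if relabeling the coordinates of the problem relabels its queries and output in the same way, in distribution. AdamW started at zero has this property for all scalar hyperparameters, schedules, batch sizes and clipping thresholds. So do Lion and both diagonal and full-matrix AdaGrad. The results of this section are proved in Appendix C.

**Corollary 5** (Muon against all equivariant methods). *Fix a matrix layout with $r$ rows that satisfies Eq. (2). Exact-polar Muon solves it with $O(RQ)$ calls. Every permutation-equivariant method needs $\widetilde\Omega(r^{(q+1)/2}RQ)$ calls, and this is tight up to logarithms. For a partition satisfying Eq. (2), the same holds with blockwise normalized momentum in place of Muon and $d/d_{\min}$ in place of $r$.*

The exponent is $3/2$ at $p=2$, equals $2$ at $p=3/2$, and diverges as $p\to1$. This is consistent with the Euclidean comparison of Anonymous (2027). The dependence on $\varepsilon$ is the same with and without the layout. What heavy tails change is the value of the layout when scales are heterogeneous.

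**Corollary 6** (Competing with an unknown preconditioner). *Let $\kappa\ge2$. Suppose Assumptions 1 to 3 hold for an unknown $H$ with $I\preceq H\preceq\kappa I$, and the goal is $\mathbb E\|\nabla F(\widehat x)\|_{H^{-1}}\le\varepsilon$. Assume Eq. (2) with $d$ in place of $d_{\min}$, and $\varepsilon\le\sigma/8$. Then the minimax complexity is $\widetilde\Theta(\kappa^{(q+1)/2}RQ)$, whether or not $H$ is promised to be diagonal.*

**Remark 3** (Why adaptive guarantees use the $\ell_1$ norm). Every block metric is diagonal. Theorem 1 with singleton blocks therefore gives a blind method that reaches $\mathbb E\|\nabla F\|_1/\sqrt d\le\varepsilon$ in $O(RQ)$ calls on every partition class. Theorem 3 and Corollary 6 show that such guarantees cannot in general be upgraded to the block norm or the preconditioned norm.

The criterion $\mathsf S_{\mathcal L}$ depends on the layout. A polynomial gap also holds for the objective value, which does not.

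**Proposition 7** (Convex objectives). *Let $\mathcal L$ be a partition with $d_{\min}\ge\lceil\kappa\rceil$. Consider convex, possibly nonsmooth $F$ with a minimizer satisfying $\|x^*\|_{\mathcal L}\le B$. Let the oracle return unbiased subgradients with $\mathbb E\|\mathsf O(x,\xi)\|_{H^{-1}}^p\le\sigma^p$ for some admissible $H$. Let $\varepsilon\le B\sigma/32$. To reach $\mathbb EF(\widehat x)-\min F\le\varepsilon$, an informed method needs $O((B\sigma/\varepsilon)^q)$ calls. The blind complexity is $\Theta(\kappa^{q/2}(B\sigma/\varepsilon)^q)$.*

**Remark 4** (Scope). These are worst-case statements, and the polynomial width in Eq. (2) is large. We do not determine the gap for narrow blocks or square matrices. The informed guarantee concerns the normalized methods of Theorem 1. We do not claim it for the second-moment recursion of Adam-mini on this larger class.

## 6 RELATED WORK

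**Known geometry.** The benchmark $RQ$ goes back to Zhang et al. (2020) and Arjevani et al. (2023). Anonymous (2027) extends it to block and nuclear criteria. Hübler et al. (2026) and Zhang & Lin (2026) prove lower bounds in Muon's geometry when that geometry is known. Jiang et al. (2025) separate AdaGrad from SGD in $\ell_1$ stationarity. Kim & Fan (2026) prove a heavy-tailed lower bound for Adam with a shared stabilizer, and recover the optimal rate when the coordinate scales are supplied. To our knowledge, the minimax cost of a hidden layout has not been determined before.

**Unknown scales.** For strongly convex problems with exact gradients, Kunstner et al. (2023) compete with the best diagonal preconditioner within a factor $O(\sqrt d)$. Carmon & Hinder (2024) prove lower bounds for unknown scalar parameters in stochastic convex optimization.

**Techniques.** Zero-chains and their gates come from Carmon et al. (2020), and rare reveals from Arjevani et al. (2023). Rare events conceal a bias in Carmon & Hinder (2024), and our decoys resemble the control coordinate of Kim & Fan (2026). The mirrors are a smooth analogue of symmetry-gap constructions (Vondrák, 2013). Deriving lower bounds from equivariance follows Ng (2004). The energy in Theorem 2 is of the Hamiltonian type used by Chen et al. (2024). Its window scaling parallels online-to-nonconvex conversion (Cutkosky et al., 2023; Liu, 2026).

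## 7 CONCLUSION

For wide layouts and small accuracy, knowing the position of each coordinate is worth a factor $\widetilde\Theta(\kappa^{(2p-1)/(2p-2)})$ in worst-case sample complexity, measured in the layout's natural criterion. Without that knowledge, normalized momentum is already optimal up to logarithms. This gives a provable advantage to Muon and blockwise normalization that no tuning of AdamW can remove, and the advantage increases with the heaviness of the tails. The sharp factor for narrow blocks and square matrices remains open.

## A PROOFS OF THE UPPER BOUNDS

Write $\nabla_t=\nabla F(x_t)$, $u_t=\mathsf u(m_t)$ and $|Z|_p=(\mathbb E\|Z\|_{H^{-1}}^p)^{1/p}$. We use the Hilbert-space von Bahr–Esseen inequality (Anonymous, 2027, Lemma F.1): martingale differences satisfy $|\sum_sZ_s|_p^p\le2\sum_s|Z_s|_p^p$.

### A.1 Momentum Tracking

**Lemma A.1.** *If $\|u_t\|_H\le\lambda$ for all $t$, then $|m_t-\nabla_t|_p\le2\nu$ for all $t$.*

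*Proof.* Unrolling the recursion gives
$$m_t-\nabla_t=(1-\delta)^{t-1}(m_1-\nabla_1)+\delta\sum_{s=2}^t(1-\delta)^{t-s}(g_s-\nabla_s)+\sum_{s=2}^t(1-\delta)^{t-s+1}(\nabla_{s-1}-\nabla_s).$$
By the martingale inequality, each of the first two terms has $|\cdot|_p$ at most $2\sigma\delta^{1/q}\le\nu/2$. Since $\|\nabla_{s-1}-\nabla_s\|_{H^{-1}}\le L\lambda\eta=\delta\nu$, the third has norm at most $\nu$. □

### A.2 Proof of Theorem 1

Here $\|u_t\|_H\le1$, and duality gives $\langle\nabla_t,u_t\rangle\ge\mathsf S_{\mathcal L}(\nabla_t)-2\mathsf S_{\mathcal L}(m_t-\nabla_t)$. Sum the descent inequality and apply Eq. (1) and Lemma A.1:
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathsf S_{\mathcal L}(\nabla_t)\le\frac\Delta{\eta T}+4\nu+\frac{L\eta}2\le6\nu\le\varepsilon .\qquad\square$$

### A.3 Proof of Theorem 2

Since $H\preceq\lambda^2I$, we have $\|x\|_H\le\lambda\|x\|$ and $\|g\|\le\lambda\|g\|_{H^{-1}}$. In particular, Lemma A.1 applies.

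**Step 1. The momentum energy.** Let $\varphi(m)=\sqrt{\|m\|^2+\nu^2}$, so that $u_t=\nabla\varphi(m_t)$. This function is $1$-Lipschitz and $(1/\nu)$-smooth. Hence
$$\varphi(m+w)-\varphi(m)-\langle\nabla\varphi(m),w\rangle\le\min\Big\{2\|w\|,\frac{\|w\|^2}{2\nu}\Big\}\le2\nu^{1-p}\|w\|^p .$$
Also $|g_{t+1}-m_t|_p\le\sigma+\delta\nu+2\nu\le4\sigma$. Take $w=\delta(g_{t+1}-m_t)$. The expected remainder is at most $2\nu^{1-p}(4\delta\lambda\sigma)^p=2\delta\nu$, so
$$\mathbb E\varphi(m_{t+1})\le\mathbb E\varphi(m_t)+\delta\,\mathbb E\langle u_t,\nabla_{t+1}-m_t\rangle+2\delta\nu.\tag{3}$$

**Step 2. Cancellation.** Expand $F$ around $x_{t+1}$ and use $L\lambda^2\eta=\lambda\delta\nu\le\nu$:
$$F(x_{t+1})\le F(x_t)-\eta\langle\nabla_{t+1},u_t\rangle+\eta\nu/2 .$$
Put $E_t=F(x_t)-\inf F+(\eta/\delta)\varphi(m_t)\ge0$. Adding $\eta/\delta$ times Eq. (3) cancels the gradient. Since $\langle u_t,m_t\rangle\ge\|m_t\|-\nu$,
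$$\mathbb EE_{t+1}\le\mathbb EE_t-\eta\big(\mathbb E\|m_t\|-4\nu\big).$$

**Step 3. Summation.** Assumptions 1 and 2 give $\|\nabla_1\|_{H^{-1}}\le\sqrt{2L\Delta}$. Therefore
$$\mathbb EE_1\le\Delta+\frac\nu L\big(\sqrt{2L\Delta}+3\nu\big)\le2\Delta .$$
It follows that $T^{-1}\sum_t\mathbb E\|m_t\|\le4\nu+2\Delta/(\eta T)\le6\nu$. Finally, $\mathsf S(\nabla_t)\le\|m_t\|+\|m_t-\nabla_t\|_{H^{-1}}$, so the expected criterion is at most $8\nu=\varepsilon$. □

## B PROOFS OF THE LOWER BOUNDS

We first build the chain. We then define a random instance, verify the assumptions, limit what a method can observe, and show that the points it reaches have large gradients.

### B.1 Proof of Lemma 1

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define the ramp
$$\rho_{a,b}(s)=\int_{-\infty}^s\chi(t-a+1)\chi(b+1-t)\,dt .$$
It has slope $1$ on $[a,b]$, slope $0$ outside $(a-1,b+1)$, and values in $[0,b-a+2]$. Put $t_0=2k+6$, $\rho_0=\rho_{-t_0,1}$ and $A_0=t_0+3$.

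**Recursion.** We define $h_i:\mathbb R^{2^{i+1}-1}\to[0,A_i]$ for $0\le i\le k$, starting from $h_0=A_0-\rho_0$. Given $h_i$, set $w=1+A_i/k$ and $A_{i+1}=2A_i+2w+2+A_0$. For a scalar $s$, let
$$\begin{aligned}h_{i+1}(y,s,y')={}&A_{i+1}-A_i+\Big(1-\chi\big(\tfrac{s-1}w\big)\Big)h_i(y)-\chi\big(\tfrac{s-1-w}w\big)\big(A_i-h_i(y')\big)\\&-\rho_{1,1+2w}(s)-\chi(y_{\rm last})\,\rho_0(s).\end{aligned}$$
As $s$ increases, the first copy of $h_i$ is switched off and then the second is switched on. By induction, $h_{i+1}$ takes values in $[0,A_{i+1}]$ and is nonincreasing in every coordinate. Since $A_{i+1}=2(1+1/k)A_i+4+A_0$, we have $A_k\le CkK$.

**Zero-chain property.** At $s=0$, the derivatives in $y'$ vanish. At $y_{\rm last}=s=0$, the derivative in $s$ also vanishes, and the last term contributes nothing to the derivative in $y_{\rm last}$. Property 1 for $h_k$ follows by induction.

**Large gradient.** Suppose all coordinates are at least $-t_0$ and the last is at most $1$. We claim that some partial derivative is at most $-1$. This holds for $h_0$. For $h_{i+1}$ there are four cases.

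- If $s\ge1+2w$, apply the induction hypothesis to $y'$.
- If $1\le s\le1+2w$, the ramp $\rho_{1,1+2w}$ has slope $1$.
- If $s\le1$ and $y_{\rm last}\ge1$, the last term has derivative $-1$ in $s$.
- If $s\le1$ and $y_{\rm last}\le1$, apply the induction hypothesis to $y$.

The other terms cannot cancel these derivatives, because every term is nonincreasing.

**Derivative bounds.** Let $B_{i,j}=\sup\|\nabla^jh_i\|$. At each point, at least one of the two terms containing $h_i$ vanishes with all its derivatives. Since $w\ge1$ and $A_i/w\le k$, the product rule gives
$$B_{i+1,j}\le B_{i,j}+C\Big(k+\sum_{1\le j'<j}B_{i,j'}\Big),\qquad j=1,2,3 .$$
Hence $B_{k,j}\le Ck^{j+1}$.

**Very negative coordinates.** Let $\varrho(t)=\int_0^{-t}\chi$ and define
$$f_K(y)=h_k(y)+4\sum_{j=1}^{k+2}P_j(y),\qquad P_j(y)=\Big(1+\sum_i\varrho(y_i+2j)^2\Big)^{1/2}.$$
Each $P_j$ is nonincreasing in every coordinate and is minimized at $0$. Its $i$th partial derivative vanishes when $y_i\ge0$. It is the composition of $(1+\|\cdot\|^2)^{1/2}$ with a coordinatewise map, and both have dimension-free bounds on their first three derivatives. This proves properties 1 and 3 and the gap bound.

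Suppose some $y_i<-t_0$, and let $N_j=\#\{i:y_i\le-2j\}$. Then $N_1<2^{k+1}$ and $N_{k+3}\ge1$. So some $j\le k+2$ has $N_j\le2N_{j+1}$. The coordinates counted by $N_{j+1}$ have $\varrho\ge1$ and $|\varrho'|=1$ at $y_i+2j$. Let $\Sigma\ge N_{j+1}$ be their contribution to $P_j^2$. At most $N_j$ other coordinates contribute, each at most $4$. Thus
$$\|\nabla P_j\|^2\ge\frac\Sigma{1+\Sigma+4N_j}\ge\frac1{10},$$
which completes property 2.

Finally, $\partial_if_K(y)=0$ when $y_i\ge CK$, because every $w$ is $O(K)$. All partial derivatives are nonpositive, so $\langle\nabla f_K(y),y\rangle\ge-CK\|\nabla f_K(y)\|_1\ge-\Lambda K^2$. □

### B.2 Constructing the Hard Instance

For a matrix layout, we call the rows blocks. Put $\lambda=\sqrt\kappa$. Let $H$ equal $\kappa/2$ on block $1$ and $1/2$ on the other blocks. This metric is admissible.

**Parameters.** Fix chain lengths $K,M$ of the form in Lemma 1, and a value $\Lambda\ge1$ valid for both. With a large universal constant $C_1$, set
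$$Y=C_1\lambda KM\Lambda^3,\qquad\tau=Y^{-3},\qquad D=Y^3,\qquad D_2=Y^7,\qquad n=\lceil Y^{21}\rceil .$$
Assume $d_{\min}\ge Kn$. The objective depends only on the first $Kn$ coordinates, denoted $x_{l,i}$ for links $l\in[K]$ and $i\in[n]$. Below, $x$ denotes this part of the vector.

**Hidden data.** Draw the following independently.

- Draw vectors $u_1,\dots,u_n$ uniformly from $\{\pm1\}^M$. They are the rows of a matrix $U$.
- Give each $(l,i)$ a uniformly random role: plain, mirror or decoy.
- Put each plain coordinate in block $j\ge2$ with probability $\omega_j=d_j/(d-d_1)$. Note that $1/\kappa\le\omega_j\le2d_j/d$.

Mirrors and decoys go to block $1$. In the matrix case, each of the $Kn$ coordinates gets its own column. The unused coordinates fill the remaining positions. This defines a permuted copy of $\mathcal L$, which we also denote by $\mathcal L$.

Let $I_{l,j}$ be the set of plain indices of link $l$ in block $j$. Call the data *balanced* if, for all $l$ and $j\ge2$,
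$$\frac1nU^\top U\preceq2I,\qquad\frac{9\omega_j}{30}I\preceq\frac1n\sum_{i\in I_{l,j}}u_iu_i^\top\preceq\frac{11\omega_j}{30}I.\tag{4}$$
It suffices that every entry of these matrices is within $1/(30\kappa M)$ of its mean. There are at most $\kappa$ blocks. Hoeffding's inequality and a union bound therefore show that the data are balanced with probability at least $0.9$.

**Objective.** Let $\pi:\mathbb R\to[-2D_2,2D_2]$ be smooth and odd, with $\pi(z)=z$ on $[-D_2,D_2]$, $0\le\pi'\le1$ and $|\pi''|\le C/D_2$. Define
$$a_l=\frac3n\sum_{i:\,(l,i)\text{ plain}}\pi(\sqrt n\,x_{l,i})\,u_i\in\mathbb R^M .$$
Define $b_l$ and $e_l$ in the same way from the mirrors and the decoys. Let $W=f_M$, $V(y)=f_K(\lambda y)/\lambda$ and $\psi(y)=y/\sqrt{1+\|y\|^2}$. Set
$$\alpha_l=W(e_l)-W(a_l),\qquad\beta_l=W(e_l)-W(b_l),$$
$$\Phi(\alpha,\beta)=V(\beta)+\tfrac12\langle\nabla V(\beta),\psi(\alpha-\beta)\rangle,$$
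$$F_0(x)=\Phi(\alpha,\beta)+\Omega(x),\qquad\Omega(x)=\tfrac12(\|x\|-D)_+^2 .$$
The function $\Phi$ is chosen so that
$$\nabla_\alpha\Phi(y,y)=\nabla_\beta\Phi(y,y)=\tfrac12\nabla V(y),\tag{5}$$
although it is much smoother in $\alpha$ than in $\beta$.

**Lemma B.1** (Gap and smoothness). *For balanced data, $F_0$ has gap at most $\Lambda(K/\lambda+1)$ and satisfies Assumption 2 with constant $L_0=C\Lambda^3$.*

*Proof.* We have $F_0(0)=V(0)$ and $F_0\ge\inf V-\Lambda/2$, which gives the gap.

For $j\le3$ we have $\|\nabla^jV\|\le\Lambda\lambda^{j-1}$. The map $\psi$ and its first two derivatives are bounded by constants. Thus
$$\|\nabla_\alpha\Phi\|\le\Lambda,\quad\|\nabla_\beta\Phi\|\le C\Lambda\lambda,\quad\big|\nabla^2\Phi[(\dot\alpha,\dot\beta),(\dot\alpha,\dot\beta)]\big|\le C\Lambda\big(\|\dot\alpha\|+\lambda\|\dot\beta\|\big)^2.\tag{6}$$
Let dots denote derivatives along a direction $s$, and let $s_l$ be its part in link $l$. Eq. (4) and the bound on $\pi''$ give
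$$\|\dot a_l\|\le3\sqrt2\|s_l\|,\qquad\|\ddot a_l\|\le C\sqrt M\|s_l\|^2/D_2\le C\|s_l\|^2 .$$
The same bounds hold for $b_l$ and $e_l$ with only the block-$1$ part of $s_l$. Therefore
$$\|\dot\alpha\|\le C\Lambda\|s\|,\quad\|\ddot\alpha\|_1\le C\Lambda\|s\|^2,\quad\|\dot\beta\|\le C\Lambda\|s^{(1)}\|,\quad\|\ddot\beta\|_1\le C\Lambda\|s^{(1)}\|^2 .$$
By the chain rule, the second derivative of $\Phi(\alpha,\beta)$ along $s$ has absolute value at most
$$C\Lambda^3\big(\|s\|^2+\kappa\|s^{(1)}\|^2\big)\le C'\Lambda^3\|s\|_H^2 .$$
Finally, $\nabla\Omega$ is $1$-Lipschitz and $H\succeq I/2$. □

### B.3 The Oracle

Let $[\cdot]_\tau$ set to zero all entries of absolute value at most $\tau$. Put $z_l=(a_l+b_l+e_l)/3$, which does not depend on the roles. Call link $l$ *idle* at $x$ if $\|e_l-z_l\|_\infty\le\tau$. Define
$$(\bar a_l,\bar e_l)=\begin{cases}\big([z_l]_\tau,\ [z_l]_\tau\big)&\text{if link }l\text{ is idle},\\ \big([(a_l+b_l)/2]_\tau,\ [e_l]_\tau\big)&\text{otherwise.}\end{cases}$$
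Put $\bar y_l=W(\bar e_l)-W(\bar a_l)$ and $\mu=-\nabla V(\bar y)\ge0$. None of these quantities distinguishes plain coordinates from mirrors, and $\bar y_l=0$ for an idle link. Define
$$g^0_{l,i}=\frac{3\pi'(\sqrt nx_{l,i})}{2\sqrt n}\,\mu_l\langle u_i,\nabla W(\bar a_l)\rangle .$$
Let $g^1$ agree with $g^0$ except at decoys, where
$$g^1_{l,i}=-\frac{3\pi'(\sqrt nx_{l,i})}{\sqrt n}\,\mu_l\langle u_i,\nabla W(\bar e_l)\rangle .$$
Put $g^2=\nabla F_0-\nabla\Omega-g^1$. Call $x$ *regular* if $\|a_l-b_l\|_\infty\le\tau$ for every $l$.

**Lemma B.2.** *For balanced data and regular $x$,*
$$\|g^1\|\le C\Lambda^2,\qquad\|g^1-g^0\|_{H^{-1}}\le C\Lambda^2/\lambda,\qquad\|g^2\|\le1/(100M).$$

*Proof.* Eq. (4) and $\|\mu\|,\|\nabla W\|\le\Lambda$ bound both $\|g^0\|$ and $\|g^1\|$ by $C\Lambda^2$. Their difference lies in block $1$, which gives the second bound.

The $(l,i)$ entry of $\nabla F_0-\nabla\Omega$ is $3n^{-1/2}\pi'(\sqrt nx_{l,i})\langle u_i,v\rangle$, where
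$$v=\begin{cases}-\partial_{\alpha_l}\Phi\ \nabla W(a_l)&\text{for plain coordinates},\\-\partial_{\beta_l}\Phi\ \nabla W(b_l)&\text{for mirrors},\\(\partial_{\alpha_l}\Phi+\partial_{\beta_l}\Phi)\,\nabla W(e_l)&\text{for decoys}.\end{cases}$$
By Eq. (5), replacing $(a_l,b_l,e_l)$ by $(\bar a_l,\bar a_l,\bar e_l)$ turns this vector into $g^1$. At a regular point, the replacement changes each entry of $a_l,b_l,e_l$ by at most $2\tau$. It therefore changes $\alpha$ and $\beta$ by at most $4\Lambda\sqrt{KM}\tau$ in norm. Eqs. (4) and (6) give
$$\|g^2\|\le C\Lambda^3\lambda^2\sqrt{KM}\,\tau\le1/(100M).\qquad\square$$

Let $\zeta$ and $\zeta'$ be independent Bernoulli variables with means $\theta\in(0,1]$ and $\theta'=1/(10M)$. At an irregular point, the oracle returns $\nabla F_0(x)$. At a regular point, it returns
$$\mathsf O_0(x,\zeta,\zeta')=\nabla\Omega(x)+g^0+\frac\zeta\theta(g^1-g^0)+\frac{\zeta'}{\theta'}g^2.\tag{7}$$
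This oracle is unbiased at every point. The $L^p$ norm of $\zeta/\theta-1$ is at most $2\theta^{-1/q}$, and it is zero when $\theta=1$. For balanced data, Lemma B.2 gives
$$|\mathsf O_0-\nabla F_0|_p\le C_2\Lambda^2\lambda^{-1}\theta^{-1/q}\,\mathbb I_{\{\theta<1\}}+1/6,\tag{8}$$
where $C_2$ is universal.

### B.4 What a Method Can Observe

**Lemma B.3.** *Let a randomized method make $N\le\min\{M-1,K/(10\theta)\}$ calls to $\mathsf O_0$. With probability at least $0.7$ over all randomness, its output is regular, has $\bar y_K=0$, and has $(\bar a_l)_M=0$ for every $l$.*

*Proof.* Write the output as $x_{N+1}$. Condition on the method's seed and on all coins $\zeta_t,\zeta'_t$. Put $l_t=\sum_{s<t}\zeta_s$.

Define an ideal run by answering the $t$th query with Eq. (7), whether or not it is regular, after three changes:

- Set $\zeta'_t=0$.
- Set the entries $t,\dots,M$ of every $a_l,b_l,e_l$ to zero.
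- Treat all links $l>l_t$ as idle.

Let $\mathcal D_t$ consist of the first $t-1$ columns of $U$ and the decoy sets of the links $l\le l_t$. In the ideal run, $\bar a_l,\bar e_l$ and $\bar y$ are functions of $x_t$ and $\mathcal D_t$. The vectors $\bar a_l,\bar e_l$ are supported on the first $t-1$ entries, and $\bar y$ on the first $l_t$. By property 1 of Lemma 1, the answer additionally uses only column $t$ and, if $\zeta_t=1$, the decoy set of link $l_t+1$. By induction, the ideal query $x_t$ is a function of $\mathcal D_t$.

For each $t\le N+1$, consider the following unmodified quantities at the ideal query $x_t$.

1. The entries $t,\dots,M$ of $a_l,b_l,e_l$. For each entry, condition on everything except the corresponding column of $U$.
2. The entries of $a_l-b_l$. Condition on $U$ and all decoy sets. The other coordinates are then independently plain or mirror with equal probability.
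3. The entries of $e_l-z_l$ for $l>l_t$. Condition on $U$ and $\mathcal D_t$. The roles in link $l$ remain independent and uniform.

In each case $x_t$ is fixed by the conditioning. The quantity is a sum of $n$ independent centered terms, each at most $6D_2/n$ in absolute value. By Hoeffding's inequality, its absolute value exceeds $\tau/2$ with probability at most
$$2\exp\big(-n\tau^2/(288D_2^2)\big)\le2e^{-Y/288}.$$
There are at most $5KM^2$ quantities. With probability at least $0.9$, none exceeds $\tau/2$.

On this event, item 2 makes every ideal query regular, and item 3 makes the links $l>l_t$ idle. By item 1, setting the late entries to zero changes neither the idle tests nor the thresholded vectors. If also every $\zeta'_t$ is zero, the real and ideal runs agree by induction.

Some $\zeta'_t$ is nonzero with probability at most $N\theta'\le0.1$. By Markov's inequality, $l_{N+1}\ge K$ with probability at most $N\theta/K\le0.1$. Outside these three exceptional events, the output has the stated properties, since $N+1\le M$. □

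### B.5 Large Gradients at the Reachable Points

**Lemma B.4.** *Suppose the data are balanced, $x$ is regular, $\bar y_K=0$, and $(\bar a_l)_M=0$ for every $l$. Then $\mathsf S_{\mathcal L}(\nabla F_0(x))\ge1/3$.*

*Proof.* Let $\Gamma=C_3\lambda\Lambda^2$, with $C_3$ a large universal constant. If $\|x\|\ge D+\Gamma$, Lemma B.2 gives $\|\nabla F_0(x)\|\ge\Gamma-C\Lambda^2-1\ge\lambda$. Eq. (1) then proves the claim.

Assume now that $\|x\|<D+\Gamma\le2D$. Put $w_l=\nabla W(\bar a_l)$ and $Z^2=\sum_l\mu_l^2\|w_l\|^2$. Property 2 of Lemma 1, applied to both chains, gives $Z\ge1$. Define a test direction by
$$s_{l,i}=n^{-1/2}\mu_l\langle u_i,w_l\rangle\ \text{ on plain coordinates},\qquad s_{l,i}=0\ \text{ elsewhere}.$$

**Norm of the direction.** Eq. (4) gives $\|s\|^2\ge0.3Z^2$ and $\|s^{(j)}\|^2\le Z^2d_j/d$ for every $j$. Hence $\|s\|\le\|s\|_{\mathcal L}\le Z$ for a partition. For a matrix, the rows of $s$ have disjoint supports. Its operator norm is thus its largest row norm, and the same bound holds.

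**The chain term.** In each link, at most $4nD^2/D_2^2$ coordinates have $|\sqrt nx_{l,i}|>D_2$. Also $s_{l,i}^2\le M\mu_l^2\|w_l\|^2/n$. Therefore
$$\langle g^1,s\rangle=\frac32\sum_{l,i}\pi'(\sqrt nx_{l,i})\,s_{l,i}^2\ge\frac32\Big(0.3-\frac{4MD^2}{D_2^2}\Big)Z^2\ge0.4Z^2 .$$

**The confining term.** Let $a'_l=3n^{-1/2}\sum_{i:\,(l,i)\text{ plain}}x_{l,i}u_i$. Since $|z-\pi(z)|\le z^2/D_2$,
$$\|a'_l-\bar a_l\|\le12\sqrt MD^2/D_2+2\sqrt M\tau\le2 .$$
Using $0\le\mu_l\le\Lambda$ and property 4 of Lemma 1,
$$\langle x,s\rangle=\frac13\sum_l\mu_l\langle w_l,a'_l\rangle\ge-\frac13K\Lambda(\Lambda M^2+2\Lambda)\ge-K\Lambda^2M^2 .$$
Now $\nabla\Omega(x)=\gamma x$ with $0\le\gamma\le\Gamma/D$. Hence $\langle\nabla\Omega(x),s\rangle\ge-\Gamma K\Lambda^2M^2/D\ge-0.01$.

Adding the contribution of $g^2$ gives
$$\langle\nabla F_0(x),s\rangle\ge0.4Z^2-0.01-0.01Z\ge Z^2/3 .$$
Dividing by $\|s\|_{\mathcal L}\le Z$ proves the claim. □

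### B.6 Proof of Theorem 3

Let $G=12\varepsilon$ and rescale:
$$F(x)=\frac{G^2L_0}L\,F_0\Big(\frac{Lx}{GL_0}\Big),\qquad\mathsf O(x,\cdot)=G\,\mathsf O_0\Big(\frac{Lx}{GL_0},\cdot\Big).$$
Take $\Lambda=C_p'\log^4X$, large enough for all chain lengths up to $X^{q+2}$.

For balanced data, $F$ satisfies Assumption 2 and has gap at most $C\Lambda^4(K/\lambda+1)\varepsilon^2/L$. By the condition on $R$ in Eq. (2), we can choose a chain length $K\ge3$ of order $\lambda R/\Lambda^4$, with $K\le\lambda R$, for which this gap is at most $\Delta$. Set
$$\theta=\min\Big\{1,\Big(\frac{2C_2G\Lambda^2}{\lambda\sigma}\Big)^q\Big\}.$$
By Eq. (8), the noise level is at most $\sigma/2+2\varepsilon\le\sigma$. So Assumption 3 holds.

Let $N=\lfloor K/(10\theta)\rfloor$, and let $M$ be the smallest permitted chain length greater than $N$. Then $K,M\le X^{q+2}$, and $Kn\le X^{C_p}\le d_{\min}$ for a suitable $C_p$. The construction therefore applies.

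Take any method with at most $N$ calls. After rescaling, it is a method for $\mathsf O_0$. With probability at least $0.6$, the data are balanced and the conclusion of Lemma B.3 holds. On that event, Lemma B.4 gives $\mathsf S_{\mathcal L}(\nabla F(\widehat x))\ge G/3=4\varepsilon$. By averaging, some fixed balanced realization has expected criterion at least $2.4\varepsilon$. That realization is a valid instance for a permuted layout. Consequently,
$$N_{\rm blind}\ge\frac K{10\theta}\ge c_p\frac{\lambda^{q+1}RQ}{\Lambda^{4+2q}}.\qquad\square$$

### B.7 Proof of Theorem 4

Theorems 1 to 3 give everything except $N_{\rm informed}=\Omega(RQ)$. We take this bound from Anonymous (2027), using $H=I$. Theorem 5 and Corollary 10 of that paper prove it for every partition criterion and for the Euclidean norm, respectively. They require $\varepsilon\le c_p\min\{\sigma,\sqrt{\Delta L}\}$ and dimension at least $d_0=\lceil C_pR\log(2+RQ)\rceil$. This covers partitions.

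For a matrix, let $E$ map $z\in\mathbb R^{d_0}$ to the matrix that has a copy of $z/\sqrt r$ in each row, on disjoint sets of columns. Eq. (2) provides enough columns. The map $E$ is an isometry and $\mathsf S_{\mathcal L}(Ez)=\|z\|$. Lift a Euclidean hard pair $(f,\mathsf O)$ to $f(E^\top x)$ and $E\,\mathsf O(E^\top x,\xi)$. This preserves the assumptions, and each query to the lifted pair can be simulated by one query to the original. □

## C PROOFS FOR SECTION 5

**Proof of Corollary 5.** Relabeling coordinates maps the class and criterion of one layout to those of its permuted copy. An equivariant method that solves one layout therefore solves all its copies, and Theorem 3 applies. The upper bounds are Theorems 1 and 2, and the method of Theorem 2 is equivariant. □

**Proof of Corollary 6.** Since $H\succeq I$, Theorem 2 applies with $\mathsf S=\|\cdot\|_{H^{-1}}$. For the lower bound, use the instances of Theorem 3 at accuracy $\sqrt2\varepsilon$, with $\lfloor\kappa\rfloor$ equal blocks and any leftover coordinates unused. Replace their metric $H$ by $H'=2H$, extended by the identity on the leftover coordinates. The assumptions still hold, $H'$ is diagonal, and $I\preceq H'\preceq\kappa I$. Eq. (1) gives $\|g\|_{H'^{-1}}\ge\mathsf S_{\mathcal L}(g)/\sqrt2$. □

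**Proof of Proposition 7.** *Upper bounds.* Projected gradient descent with AdaGrad-Norm steps has regret at most $3\rho(\sum_t\|g_t\|^2)^{1/2}$ on a Euclidean ball of radius $\rho$ (see Duchi et al., 2011; Liu, 2026). Run it in each block with $\rho=B\sqrt{d_j/d}$. By Cauchy–Schwarz and $\operatorname{tr}H\le d$, the total regret is at most
$$3B\Big(\sum_t\|g_t\|_{H^{-1}}^2\Big)^{1/2}\le3B\Big(\sum_t\|g_t\|_{H^{-1}}^p\Big)^{1/p}.$$
The average iterate thus has expected error at most $3B\sigma T^{-1/q}$. A blind method runs one copy on the Euclidean ball of radius $B$, which contains $x^*$. Since $\|g\|\le\sqrt\kappa\|g\|_{H^{-1}}$, its error is at most $3\sqrt\kappa B\sigma T^{-1/q}$.

*Lower bound.* Let $v_1,v_2$ be the unit-norm indicator vectors of two disjoint sets of $k=\lceil\kappa\rceil$ coordinates. In layout $1$, put the second set in block $1$. Spread the first set over the blocks $j\ge2$, with at most $\lceil k\omega_j\rceil\le2k\omega_j$ coordinates in block $j$. Then $\|v_1\|_{\mathcal L}\le2$. Layout $2$ exchanges the two sets. Use the metric of Appendix B.2.

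Put $y=\langle v_1-v_2,x\rangle$ and $G=8\varepsilon/B$, and define
$$F_1=G|y-B/2|,\qquad F_2=G|y+B/2| .$$
The function $F_i$ vanishes at $Bv_i/2$, whose norm in layout $i$ is at most $B$. Let $s_1=\operatorname{sign}(y-B/2)$ and $s_2=\operatorname{sign}(y+B/2)$, and put $g^0=G(s_1v_1-s_2v_2)$. The subgradient $Gs_i(v_1-v_2)$ of $F_i$ equals $g^0+h_i$, where $\|h_i\|\le2G$ and $h_i$ lies in block $1$ of layout $i$.

Let the oracle return $g^0+\zeta h_i/\theta$, with $\zeta\sim\mathrm{Bernoulli}(\theta)$ and $\theta=\min\{1,(6G/(\sqrt\kappa\sigma))^q\}$. If $\theta<1$, its $|\cdot|_p$ norm is at most $2G+3G\kappa^{-1/2}\theta^{-1/q}\le\sigma$. If $\theta=1$, it returns the exact subgradient, whose norm is at most $2G\le\sigma$.

With at most $1/(2\theta)$ calls, every coin is zero with probability at least $1/2$. The two runs then have the same output. Since $F_1+F_2\ge GB=8\varepsilon$ everywhere, one of the two expected errors is at least $2\varepsilon$. □
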